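\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\io}{[0,1]}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Guaranteed Approximation and Computational Complexity of Minimum Cost Consensus under OWA Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper determines how well the Minimum Cost Consensus model with Ordered Weighted Averaging aggregation (OWA-MCC) can be approximated. Garc\'ia-Zamora, Dutta and Mart\'inez enclosed its feasible region between two mutual consensus regions, which gives bounds on the optimal cost. The ratio between those bounds can be arbitrarily large. We replace the enclosure by an exact description and derive a fully polynomial-time approximation scheme: for all costs, all OWA weights and every $\eta>0$, it returns a feasible solution whose cost is at most $1+\eta$ times the optimum. Asymmetric costs and an additional mutual consensus constraint are allowed. Any fixed additive error is attained in time quadratic in the size of the group. Finally, we prove that OWA-MCC is NP-hard as soon as two different unit costs occur, however close they are, so the scheme cannot be made exact unless $\mathrm{P}=\mathrm{NP}$.
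\end{abstract}
\end{frontmatter}

\section{Introduction}

In Group Decision Making (GDM), several decision-makers (DMs) have to settle on a common assessment although their initial opinions differ. Persuading a DM to move takes effort, and some DMs are harder to persuade than others. Minimum Cost Consensus (MCC) models \citep{benarieh2007} assign a unit cost to each DM and ask for the cheapest modification that brings everyone close to the collective opinion.

\citet{zhang2011} let the collective opinion be an aggregation of the modified opinions. Choosing an Ordered Weighted Averaging (OWA) operator gives the OWA-MCC model, variants of which are used in large-scale GDM \citep{gz2025a}. With equal unit costs, it reduces to linear programming. With arbitrary costs and weights, it can be written as a mixed 0--1 linear program \citep{zhang2013}, which gives no polynomial bound on the running time.

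The closest work to ours is \citet{gz2025}. These authors measure mutual consensus by the largest distance between two opinions, and they enclose the OWA-MCC region between two mutual consensus regions (their Theorem~7). They deduce an interval containing the optimal cost (their Corollary~1) and a fast heuristic, \textsc{ApOWAMCC}. They also describe the problem as NP-hard, but give no reduction. We know of no earlier hardness proof for OWA-MCC, and of no polynomial algorithm with a bounded approximation ratio for the general case. In particular, we shall see that \textsc{ApOWAMCC} has no such ratio, even for three DMs.

Our main result, Theorem~\ref{T:main}, narrows the cost interval until the ratio of its endpoints is $1+\eta$. It takes time polynomial in the input size and $1/\eta$, and it makes no assumption on the costs or the weights. It also covers asymmetric costs, which \citet{gz2025} propose as future research. We complement it with an exact pseudo-polynomial algorithm and an additive approximation, both quadratic in the number of DMs. Two hardness theorems then show that the main result can be neither made exact nor extended to the model with all the classical consensus constraints, unless $\mathrm{P}=\mathrm{NP}$.

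Several of our tools come from other fields. The dynamic program adapts a scheduling idea of \citet{baptiste2006} and \citet{baptiste2012}: the job of lowest priority splits a schedule into two independent parts. Rounding the objective inside a dynamic program goes back to \citet{ibarra1975}, and \citet{lorenz2001} use a bottleneck problem to choose the rounding scale. Hardness results are also known for inverse ordered median location \citep{nguyen2018}, where the goal is the different one of making a given location optimal.

The paper proceeds as follows. Section~\ref{S:prelim} fixes the models. Section~\ref{S:exact} describes the feasible region exactly, and Section~\ref{S:order} deals with the unknown order of the modified opinions. Section~\ref{S:main} proves the main theorem. Section~\ref{S:large} treats large groups, and Section~\ref{S:hard} contains the hardness results. Section~\ref{S:example} compares our guarantee with the earlier bounds, and Section~\ref{S:concl} concludes.

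\section{Preliminaries}\label{S:prelim}

This section recalls the models and the bounds to be improved. There are $n\ge2$ DMs with initial opinions $o\in\io^n$, and all data are rational. We write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted coordinates of $x$, and say that $x_{(j)}$ has \emph{rank} $j$. Also, $t_+=\max\{t,0\}$ and $\one=(1,\dots,1)$.

\begin{definition}[OWA operator \citep{yager1988}]
Let $\omega\in\io^n$ have sum $1$, and put $v_j=\omega_{n+1-j}$. The OWA operator with weights $\omega$ is $\Psi(x)=\sum_{j=1}^n v_jx_{(j)}$.
\end{definition}

On $\mathbb{R}^n$, the map $\Psi$ is continuous, symmetric and nondecreasing in each coordinate, and $\Psi(tx+s\one)=t\Psi(x)+s$ for $t\ge0$. The mutual consensus measure and the OWA-based measure are
\[
\kappa(x)=x_{(n)}-x_{(1)},\qquad
\kappa^\Psi(x)=\max\{x_{(n)}-\Psi(x),\ \Psi(x)-x_{(1)}\}.
\]
They satisfy $\kappa^\Psi\le\kappa\le2\kappa^\Psi$. Let $\cR_\delta$ and $\cR^\Psi_\eps$ be the subsets of $\io^n$ defined by $\kappa\le\delta$ and $\kappa^\Psi\le\eps$, respectively.

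\begin{definition}[OWA-MCC and MCMC \citep{zhang2011,gz2025}]
For unit costs $c_i\ge0$, the OWA-MCC model minimizes $\xi(x)=\sum_ic_i|x_i-o_i|$ over $\cR_\eps^\Psi$. The Minimum Cost with Mutual Consensus (MCMC) model minimizes the same function over $\cR_\delta$.
\end{definition}

With $\delta_-=\min\{1,\eps/(1-\min\{\omega_1,\omega_n\})\}$ and $\delta_+=\min\{1,2\eps\}$, \citet{gz2025} prove that
\begin{equation}\label{E:old}
\cR_{\delta_-}\subseteq\cR_\eps^\Psi\subseteq\cR_{\delta_+},
\qquad\text{and hence}\qquad
\min_{\cR_{\delta_+}}\xi\ \le\ \min_{\cR_\eps^\Psi}\xi\ \le\ \min_{\cR_{\delta_-}}\xi .
\end{equation}
Our algorithms apply to the following more general model.

\begin{definition}
Let $\eps\ge0$, $0\le\delta\le\min\{1,2\eps\}$ and $c_i^+,c_i^-\ge0$. Put $f_i(z)=c_i^+(z-o_i)_++c_i^-(o_i-z)_+$, and consider
\begin{equation}\label{E:M}\tag{M}
\xi^*=\min_{x\in\cF}\xi(x),\qquad \xi(x)=\sum_{i=1}^nf_i(x_i),\qquad \cF=\cR_\delta\cap\cR_\eps^\Psi .
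\end{equation}
\end{definition}

The upper bound on $\delta$ loses no generality, since $\kappa\le\min\{1,2\kappa^\Psi\}$ on $\io^n$. OWA-MCC is the case $\delta=\min\{1,2\eps\}$ and $c^+=c^-=c$. By \emph{operations} we mean arithmetic operations and comparisons.

\section{An exact relationship between Mutual Consensus and OWA-based Consensus}\label{S:exact}

In this section, we turn the inclusions in \eqref{E:old} into an identity. Let us first see that tuning the two thresholds achieves little. Among the vectors with $\kappa(x)=d>0$, the number $s=(\Psi(x)-x_{(1)})/d$ takes exactly the values in $[\omega_1,1-\omega_n]$, and $\kappa^\Psi(x)=d\max\{s,1-s\}$. It follows that $\delta_-$ is optimal and that the optimal outer threshold is $\min\{1,\eps/\max\{\frac12,\omega_1,\omega_n\}\}$. Thus the minimality of $\delta_+$ stated by \citet{gz2025} holds when $\omega_1,\omega_n\le\frac12$, and needs this correction otherwise.

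We therefore keep track of where the opinions lie. For $b\in[0,1+\delta]$, let $I_b=[b-\delta,b]\cap\io$. The region $\cR_\delta$ is the union of the cubes $I_b^n$, and $\cF$ consists of one slice of each cube.

\begin{theorem}\label{T:exact}
Let $\cW_b=\{x\in I_b^n: b-\eps\le\Psi(x)\le b-\delta+\eps\}$. Then $\cF=\bigcup_{b\in[0,1+\delta]}\cW_b$.
\end{theorem}
\begin{proof}
A vector $x\in\io^n$ belongs to $\cW_b$ if and only if
\[
\max\{x_{(n)},\ \Psi(x)+\delta-\eps\}\le b\le\min\{x_{(1)}+\delta,\ \Psi(x)+\eps\}.
\]
Any such $b$ lies in $[0,1+\delta]$. One exists if and only if each of the two lower bounds is at most each of the two upper bounds. These four inequalities are $\kappa(x)\le\delta$, $x_{(n)}-\Psi(x)\le\eps$, $\Psi(x)-x_{(1)}\le\eps$ and $\delta\le2\eps$.
\end{proof}

When $\delta=2\eps$, each slice is defined by an equation, which rounding would destroy. Our next aim is to replace the two-sided condition on $\Psi$ by a single inequality.

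Let $p_i(b)$ be the point of $I_b$ nearest to $o_i$. It minimizes $f_i$ on $I_b$, and
\begin{equation}\label{E:lin}
f_i(z)=f_i(p_i(b))+c_i^+(z-p_i(b))\qquad\text{for } z\in I_b,\ z\ge p_i(b).
\end{equation}
Indeed, either $o_i\le p_i(b)$, or $o_i>b$ and $z=p_i(b)=b$.

Since $b-p_i(b)=\min\{\delta,(b-o_i)_+\}$, the function $b\mapsto b-\Psi(p(b))$ is continuous and nondecreasing, with value $0$ at $b=0$ and value $\delta$ at $b=1+\delta$. As $p(b)$ is ordered like $o$, this function is piecewise affine, with breakpoints among the numbers $o_i$ and $o_i+\delta$. In $O(n^2)$ operations we can thus find $b_0$ such that
\[
\Psi(p(b_0))=b_0-\delta/2 .
\]

\begin{definition}
A pair $(b,x)$ is \emph{upward} if $b_0\le b\le1+\delta$, $x\in I_b^n$ and $\Psi(x)\ge b-\eps$. Its cost is $\xi(x)$. The least cost of an upward pair is denoted by $\xi^\uparrow$.
\end{definition}

The minimum exists, because the upward pairs form a compact set containing $(b_0,p(b_0))$.

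The \emph{mirror instance} is obtained by replacing $o$ with $\one-o$, reversing $\omega$, and exchanging $c^+$ with $c^-$. The map $x\mapsto\one-x$ preserves costs and sends $\cW_b$ onto the slice of the mirror instance with index $1+\delta-b$. In that instance, we can and do take $1+\delta-b_0$ in the role of $b_0$. Let $\xi^\downarrow$ be the least cost of its upward pairs.

\begin{proposition}\label{P:repair}
From an upward pair $(b,x)$ one can compute $y\in\cF$ with $\xi(y)\le\xi(x)$ in $O(n^2)$ operations. Moreover, $\xi^*=\min\{\xi^\uparrow,\xi^\downarrow\}$.
\end{proposition}
\begin{proof}
Write $p=p(b)$. Since $b\ge b_0$, we have $\Psi(p)\le b-\delta/2\le b-\delta+\eps$. If $\Psi(p)\ge b-\eps$, take $y=p\in\cW_b$.

Otherwise, consider $y_i(t)=\max\{p_i,\min\{x_i,t\}\}$ for $t\in\io$. This number either equals $p_i$ or lies in $[p_i,x_i]$. Hence $y(t)\in I_b^n$ and, by \eqref{E:lin}, $\xi(y(t))\le\xi(x)$. The function $\Psi(y(t))$ is continuous, nondecreasing and piecewise affine, with breakpoints among the $p_i$ and $x_i$. Also, $y(0)=p$ and $y(1)\ge x$. Binary search over the breakpoints, followed by interpolation, gives $t$ with $\Psi(y(t))=b-\eps$. Then $y(t)\in\cW_b\subseteq\cF$.

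This proves $\xi^*\le\xi^\uparrow$, and by symmetry $\xi^*\le\xi^\downarrow$. Conversely, an optimal $x$ lies in some $\cW_b$. If $b\ge b_0$, then $(b,x)$ is upward. If not, $(1+\delta-b,\one-x)$ is upward in the mirror instance.
\end{proof}

The advantage of upward pairs is the following stability property.

\begin{proposition}\label{P:stable}
Let $(b,x)$ be upward, $b_0\le b'\le b$ and $y\in\io^n$. If $0\le b'-y_i\le b-x_i$ for every $i$, then $(b',y)$ is upward.
\end{proposition}
\begin{proof}
We have $0\le b'-y_i\le\delta$, and $\Psi(y)-b'=\Psi(y-b'\one)\ge\Psi(x-b\one)\ge-\eps$.
\end{proof}

\section{On the order of the modified opinions}\label{S:order}

With unequal costs, it may pay to move a cheap DM past expensive ones, so the order of an optimal solution is not known in advance. This section shows how to optimize over all the relevant orders at once.

Fix $b$, write $p=p(b)$, and let $\Lambda=\{z_1<\dots<z_m\}\subseteq I_b$ contain all the $p_i$. Number the DMs so that $c_1^+\ge\dots\ge c_n^+$.

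\begin{definition}
A \emph{lift} on a set $E$ of DMs is a vector $x\in\Lambda^E$ with $x_i\ge p_i$ for all $i\in E$. It is \emph{orderly} if there are no $i<j$ in $E$ with $p_i\le x_j<x_i$. When $E$ is not mentioned, it is the whole group.
\end{definition}

\begin{proposition}\label{P:orderly}
For every $x\in\Lambda^n$ there is an orderly lift $y$ with $\Psi(y)\ge\Psi(x)$ and $\xi(y)\le\xi(x)$.
\end{proposition}
\begin{proof}
The lift $y_i=\max\{x_i,p_i\}$ satisfies both inequalities. If $i<j$ and $p_i\le y_j<y_i$, exchange $y_i$ and $y_j$. The result is a lift with the same OWA value. By \eqref{E:lin}, the cost decreases by $(c_i^+-c_j^+)(y_i-y_j)\ge0$. Each exchange strictly increases $\sum_k k\,y_k$, so the process stops.
\end{proof}

There may be exponentially many orderly lifts, but they have a recursive structure. By a \emph{score} we mean a function
\[
A(x)=\sum_{i=1}^nA_i(x_i)+\sum_{j=1}^nA'_j(x_{(j)})
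\]
given by tables $A_i,A'_j:\Lambda\to\mathbb{Q}$. Both $\xi$ and $\Psi$ are scores. A score is \emph{integral} if its table entries are nonnegative integers.

\begin{theorem}\label{T:dp}
Let $A$ be a score, $L$ an integral score, and $Q\ge1$ an integer. In a total of $O(n^2m^3Q^2)$ operations one can find, for every $q\in\{0,\dots,Q\}$, an orderly lift that maximizes $A$ among the orderly lifts with $L(x)=q$, or report that there is none.
\end{theorem}
\begin{proof}
Let $E(l,r,k)=\{i\le k:z_l\le p_i\le z_r\}$, which is understood to be empty if $l>r$. Let $\mathcal{O}(l,r,k)$ be the set of orderly lifts on $E(l,r,k)$ whose coordinates are at most $z_r$. The orderly lifts of the whole group form $\mathcal{O}(1,m,n)$.

Suppose that $k\in E(l,r,k)$, and let $p_k\le z_s\le z_r$. We claim that the members of $\mathcal{O}(l,r,k)$ with $x_k=z_s$ are exactly the vectors formed from $x_k=z_s$, an arbitrary $x'\in\mathcal{O}(l,s,k-1)$ and an arbitrary $x''\in\mathcal{O}(s+1,r,k-1)$.

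If $x$ is such a member and $i\in E(l,s,k-1)$, then $i<k$ and $p_i\le x_k$, so $x_i\le z_s$. Restrictions of orderly lifts are orderly, so $x$ has the stated form. Conversely, form $x$ from $x'$, $z_s$ and $x''$, and consider $i<j$ that are neither both in the domain of $x'$ nor both in that of $x''$. If $i$ is in the domain of $x'$, then $x_i\le z_s\le x_j$. If $i$ is in the domain of $x''$, then $x_j\le z_s<p_i$. In both cases $p_i\le x_j<x_i$ fails, which proves the claim. Note that the sorted list of $x$ consists of that of $x'$, then $z_s$, and then that of $x''$.

For a lift $x$ on $E$ and an offset $0\le u\le n-|E|$, put
\[
A^u(x)=\sum_{i\in E}A_i(x_i)+\sum_{j=1}^{|E|}A'_{u+j}(x_{(j)}),
\]
and define $L^u$ in the same way. Let $V(l,r,k,u,q)$ be the maximum of $A^u(x)$ over the $x\in\mathcal{O}(l,r,k)$ with $L^u(x)=q$, where $\max\emptyset=-\infty$.

If $E(l,r,k)$ is empty, this value is $0$ for $q=0$ and $-\infty$ otherwise. If it is nonempty and does not contain $k$, the value is $V(l,r,k-1,u,q)$. In the remaining case, put $j_s=u+|E(l,s,k-1)|+1$. The claim gives
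\[
V(l,r,k,u,q)=\max\bigl\{V(l,s,k-1,u,q')+A_k(z_s)+A'_{j_s}(z_s)+V(s+1,r,k-1,j_s,q'')\bigr\},
\]
where $p_k\le z_s\le z_r$ and the integers $q',q''\ge0$ satisfy $q'+q''+L_k(z_s)+L'_{j_s}(z_s)=q$.

There are $O(m^2n^2Q)$ entries, and each takes $O(mQ)$ operations. The required lifts are recovered from the entries $V(1,m,n,0,q)$ by following the maximizing choices.
\end{proof}

\section{A guaranteed algorithm to approximate the solution of OWA-MCC}\label{S:main}

To apply Theorem~\ref{T:dp}, we need a small grid that contains a nearly optimal upward pair. Let $Z\subseteq\io$ be a finite set containing $0$, $1$ and every $o_i$. For $z\in\io$, let $\underline z$ be the largest point of $Z$ that is at most $z$, and $\overline z$ the smallest that is at least $z$. The set $\Lambda_b=(Z\cup\{b-\delta,b\})\cap I_b$ contains every $p_i(b)$.

\begin{proposition}\label{P:round}
For every upward pair $(b,x)$ there is an upward pair $(b',x')$ such that $b'\in Z\cup\{b_0\}$, the vector $x'$ is an orderly lift for $b'$ and $\Lambda_{b'}$, and
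\[
\xi(x')\le\sum_{i=1}^n\max\{f_i(\underline{x_i}),f_i(\overline{x_i})\}.
\]
\end{proposition}
\begin{proof}
Let $b'$ be the largest point of $Z\cup\{b_0\}$ that is at most $b$, and put $y_i=\min\{b',\overline{x_i}\}$. Since $\underline{x_i}\le b$, we have $\underline{x_i}\le b'$, and so $y_i\in[\underline{x_i},\overline{x_i}]$. By convexity of the $f_i$, the vector $y$ obeys the cost bound. Furthermore, $b'\ge b_0$ and $b'-y_i=(b'-\overline{x_i})_+\le b-x_i$. Hence $(b',y)$ is upward by Proposition~\ref{P:stable}, and $y\in\Lambda_{b'}^n$. Now apply Proposition~\ref{P:orderly} to $y$.
\end{proof}

The spacing of the grid must depend on the magnitude of $\xi^\uparrow$. To estimate it, let $\beta^*$ be the minimum of $\max_if_i(x_i)$ over all upward pairs. Then
\begin{equation}\label{E:beta}
\beta^*\le\xi^\uparrow\le n\beta^*.
\end{equation}
For $\beta\ge0$, the set $\{z\in\io:f_i(z)\le\beta\}$ is the interval with endpoints
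\[
o_i^-(\beta)=\max\{0,o_i-\beta/c_i^-\},\qquad o_i^+(\beta)=\min\{1,o_i+\beta/c_i^+\},
\]
where a quotient with denominator zero is read as $+\infty$.

\begin{proposition}\label{P:beta}
The value $\beta^*$, and a pair attaining it, can be computed in $O(n^3\log n)$ operations.
\end{proposition}
\begin{proof}
Put $b(\beta)=\max\{b_0,o_1^-(\beta),\dots,o_n^-(\beta)\}$ and $x_i(\beta)=\min\{b(\beta),o_i^+(\beta)\}$. Then $f_i(x_i(\beta))\le\beta$ for all $i$. If $(b,x)$ is any upward pair with $\max_if_i(x_i)\le\beta$, then $b(\beta)\le b$ and
\[
b(\beta)-x_i(\beta)=(b(\beta)-o_i^+(\beta))_+\le b-x_i,
\]
so $(b(\beta),x(\beta))$ is upward by Proposition~\ref{P:stable}. Thus $\beta^*$ is the least $\beta\ge0$ for which $(b(\beta),x(\beta))$ is upward, that is, for which
\[
x_{(1)}(\beta)\ge b(\beta)-\delta\qquad\text{and}\qquad\Psi(x(\beta))\ge b(\beta)-\eps .
\]
The functions $b(\beta)$ and $x_{(j)}(\beta)$ are built by maxima and minima from $O(n)$ affine functions of $\beta$. The crossings of these affine functions divide $[0,\infty)$ into $O(n^2)$ intervals. On each interval, the two inequalities are linear and can be solved after one sorting.
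\end{proof}

We can now describe the method. Let $0<\eta\le1$ and $\theta=\eta/5$. Let $K$ be the least integer with $(1+\theta)^K\ge n+1$. For a trial value $B>0$, define
\begin{equation}\label{E:grid}
\begin{gathered}
\tau_k=\bigl((1+\theta)^k-1\bigr)B/n,\qquad \mu=\theta B/n,\qquad Q=\lceil2n/\theta\rceil,\\
Z=\{0,1\}\cup\{o_i,\ o_i^-(\tau_k),\ o_i^+(\tau_k):1\le i\le n,\ 1\le k\le K\},\\
L(x)=\sum_{i=1}^n\min\{Q+1,\lfloor f_i(x_i)/\mu\rfloor\}.
\end{gathered}
\end{equation}
The cap $Q+1$ only ensures that the floors can be found by $O(\log Q)$ comparisons. It has no effect when $L(x)\le Q$.

\begin{algorithm}[ht]
\caption{Approximation of model \eqref{E:M} within the factor $1+\eta$}\label{A:main}
\begin{algorithmic}[1]
\State Compute $b_0$.
\For{the given instance and its mirror instance}
\State Compute $\beta^*$ and record a pair attaining it. \Comment{Proposition~\ref{P:beta}}
\For{each positive $B=2^j\beta^*$ with $j\in\{0,\dots,\lceil\log_2n\rceil\}$}
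\State Build $Z$, $L$ and $Q$ from \eqref{E:grid}.
\For{each $b\in Z\cup\{b_0\}$ with $b\ge b_0$}
\State Apply Theorem~\ref{T:dp} with $\Lambda=\Lambda_b$ and $A=\Psi$.
\State Record $(b,y)$ for every returned $y$ with $\Psi(y)\ge b-\eps$.
\EndFor
\EndFor
\EndFor
\State Apply Proposition~\ref{P:repair} to the cheapest recorded pair.
\State \textbf{return} the resulting vector, reflected back if it comes from the mirror instance.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{T:main}
For every instance of \eqref{E:M}, in particular for every instance of OWA-MCC, and for every rational $\eta\in(0,1]$, Algorithm~\ref{A:main} returns $x^\eta\in\cF$ such that
\[
\frac{\xi(x^\eta)}{1+\eta}\ \le\ \xi^*\ \le\ \xi(x^\eta).
\]
It uses $O(n^8\eta^{-6}\log^5n)$ operations, on numbers whose length is polynomial in the input length and $1/\eta$.
\end{theorem}
\begin{proof}
Every recorded pair is upward in its instance, so the output lies in $\cF$. By Proposition~\ref{P:repair} and symmetry, it suffices to show that some recorded pair costs at most $(1+\eta)\xi^\uparrow$. If $\beta^*=0$, the first recorded pair has cost zero. Otherwise, by \eqref{E:beta}, some trial value satisfies $\xi^\uparrow\le B\le2\xi^\uparrow$. Fix this $B$, and let $(b,x)$ be an upward pair of cost $\xi^\uparrow$.

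For each $i$ we have $\tau_0=0\le f_i(x_i)\le B\le\tau_K$. Choose $k\in\{1,\dots,K\}$ with $\tau_{k-1}\le f_i(x_i)\le\tau_k$. The interval $[o_i^-(\tau_k),o_i^+(\tau_k)]$ contains $x_i$ and has its endpoints in $Z$, so it contains $\underline{x_i}$ and $\overline{x_i}$. Therefore
\[
\max\{f_i(\underline{x_i}),f_i(\overline{x_i})\}\le\tau_k=(1+\theta)\tau_{k-1}+\mu\le(1+\theta)f_i(x_i)+\mu .
\]
The pair $(b',x')$ of Proposition~\ref{P:round} thus satisfies
\[
\xi(x')\le(1+\theta)\xi^\uparrow+\theta B\le2B,
\]
and so $q=L(x')\le\xi(x')/\mu\le Q$.

When the algorithm processes $b'$, it obtains an orderly lift $y$ with $L(y)=q$ and $\Psi(y)\ge\Psi(x')\ge b'-\eps$. The pair $(b',y)$ is recorded, and
\[
\xi(y)\le\mu(q+n)\le\xi(x')+\theta B\le(1+\theta)\xi^\uparrow+2\theta B\le(1+5\theta)\xi^\uparrow=(1+\eta)\xi^\uparrow .
\]

As for the running time, $K=O(\eta^{-1}\log n)$, so $Z$ and each $\Lambda_b$ have at most $m=O(n\eta^{-1}\log n)$ points. Theorem~\ref{T:dp} is applied $O(m\log n)$ times, with $Q=O(n/\eta)$. The resulting $O(n^2m^4Q^2\log n)$ operations dominate all other steps. Finally, $b_0$ and $\beta^*$ solve linear equations with coefficients of polynomial length, the powers $(1+\theta)^k$ have polynomial length, and each finite entry of the dynamic program is a sum of at most $n$ products $v_jz_s$.
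\end{proof}

The approximation affects only the cost. The consensus thresholds $\eps$ and $\delta$ are respected exactly.

\section{Exact and additive solutions for large groups}\label{S:large}

The same tools give algorithms that are only quadratic in $n$. The first is exact, and it places no restriction on the costs.

\begin{theorem}\label{T:pseudo}
Let $D$ be a positive integer such that $\eps$, $\delta$, the opinions $o_i$ and the weights $\omega_j$ are multiples of $1/D$. Then \eqref{E:M} can be solved exactly in $O(n^2D^{15})$ operations.
\end{theorem}
\begin{proof}
We first show that, for some $k\in\{1,\dots,D\}$, there is an optimal $x\in\cW_b$ with $(b,x)\in\frac1{kD}\Z^{n+1}$.

Take an optimal $x^*$. Fix a permutation that sorts $x^*$ and, for each $i$, a closed half-line with endpoint $o_i$ that contains $x_i^*$. Let $P$ be the polytope of pairs $(b,x)$ with $b\in[0,1+\delta]$ and $x\in I_b^n$ such that $x$ is sorted by this permutation and each $x_i$ lies in its half-line. Every defining inequality of $P$ bounds a variable, or a difference of two variables, by a multiple of $1/D$. Regard the tight inequalities as edges of a graph on the variables and one extra node representing $0$. At a vertex of $P$ this graph is connected, and in the relative interior of an edge of $P$ it has two components. Hence the vertices of $P$ lie in $\frac1D\Z^{n+1}$, and each edge is parallel to a $0$--$1$ vector.

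Both $\xi$ and $g(b,x)=b-\Psi(x)$ are affine on $P$. By Theorem~\ref{T:exact}, the minimum of $\xi$ over $P\cap\{\delta-\eps\le g\le\eps\}$ is $\xi^*$, and it is attained at a vertex of this intersection. If that point is a vertex of $P$, take $k=1$. Otherwise, it lies on an edge of $P$ along which $g$ is not constant, and it satisfies $g\in\{\delta-\eps,\eps\}$. Write it as $y+te$, where $y$ is a vertex of $P$ and $e$ is a $0$--$1$ vector. We have $g(y)\in D^{-2}\Z$, and the slope of $g$ along $e$ is $\pm k/D$ for some $k\in\{1,\dots,D\}$. Therefore $t\in\frac1{kD}\Z$, as required.

This pair or its mirror image is upward, and both lie on the same grid. For both instances, each $k\le D$ and each $b\in[b_0,1+\delta]\cap\frac1{kD}\Z$, apply Theorem~\ref{T:dp} with
\[
\Lambda=I_b\cap\tfrac1{kD}\Z,\qquad A=-\xi,\qquad L=kD^2\Psi,\qquad Q=kD^2 .
\]
By Proposition~\ref{P:orderly}, one of the returned lifts forms an upward pair of cost at most $\xi^*$. Proposition~\ref{P:repair} turns the cheapest upward pair found into an optimal solution. There are $O(D^3)$ calls, with $m=O(D^2)$ and $Q\le D^3$.
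\end{proof}

The second algorithm accepts arbitrary data. It bounds the absolute error under normalized costs, which is the quantity measured in the simulations of \citet{gz2025}.

\begin{theorem}\label{T:add}
Suppose that $\sum_i\max\{c_i^+,c_i^-\}\le1$. For $0<\eta\le1$, one can find $x\in\cF$ with $\xi(x)\le\xi^*+\eta$ in $O(n^2\eta^{-8})$ operations.
\end{theorem}
\begin{proof}
We may assume $\eps\le1$. Let $D=\lceil5/\eta\rceil$. We build an instance, marked by tildes, with the same unit costs and with all other data in $\frac1D\Z$. Round each $o_i$ to the nearest multiple of $1/D$, round the partial sums $v_1+\dots+v_j$ down, and round $\delta$ and $\eps+1/D$ up. Then $\tilde\delta\le\min\{1,2\tilde\eps\}$ and $|\xi-\tilde\xi|\le1/(2D)$. The identity
\[
\Psi(x)=x_{(n)}-\sum_{j<n}(v_1+\dots+v_j)(x_{(j+1)}-x_{(j)})
\]
gives $|\Psi-\tilde\Psi|\le1/D$ on $\io^n$, and so $\cF\subseteq\tilde\cF$.

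On the new instance, run the procedure of Theorem~\ref{T:pseudo} for $k=1$ only, and add $(b_0,p(b_0))$ as a candidate. This takes $O(n^2D^8)$ operations. Since $p(b_0)$ is a cheapest vector of $I_{b_0}^n$, Proposition~\ref{P:round} with $Z=\io\cap\frac1D\Z$ shows that we obtain $y\in\tilde\cF$ with $\tilde\xi(y)\le\tilde\xi^*+1/D$. It follows that
\[
\xi(y)\le\xi^*+2/D,\qquad\kappa^\Psi(y)\le\eps+3/D,\qquad\kappa(y)\le\delta+1/D .
\]

Let $t$ be the largest number in $\io$ with $t\kappa^\Psi(y)\le\eps$ and $t\kappa(y)\le\delta$. Then $x=ty+(1-t)\Psi(y)\one$ lies in $\cF$. If $t<1$, one of these two inequalities is an equality. Since $\kappa^\Psi\le\kappa$, in every case $|x_i-y_i|\le(1-t)\kappa^\Psi(y)\le3/D$. Hence $\xi(x)\le\xi^*+5/D$.
\end{proof}

\section{Limits to the resolution of OWA-based MCC models}\label{S:hard}

With equal costs, OWA-MCC is a linear program; see \citet{zhang2011} and \citet[Theorem~4]{gz2025}. We now show that a second cost value already makes it hard. Both reductions in this section start from the NP-complete problem \textsc{Subset Sum} \citep{garey1979}: given positive integers $a_1,\dots,a_h$ and $S\le\sum_ja_j$, decide whether $\sum_{j\in J}a_j=S$ for some set $J$.

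\begin{theorem}\label{T:hard}
Fix rationals $\rho>1$ and $\eps_0\in(0,\frac12]$. OWA-MCC with threshold $\eps_0$ is NP-hard, even if the unit costs take just two values, in ratio $\rho$, and all nonzero OWA weights are equal.
\end{theorem}
\begin{proof}
Fix a rational $\alpha$ with $0<\alpha<\min\{1,\rho-1\}$. Put $t_0=0$, $t_j=t_{j-1}+(1+\alpha)a_j$, $H=2t_h$ and $n=5h$. The opinions, in nondecreasing order, are
\[
o_{3j-2}=t_{j-1},\quad o_{3j-1}=t_{j-1}+\alpha a_j,\quad o_{3j}=t_j\quad(1\le j\le h),\qquad o_i=H\quad(i>3h).
\]
For $j\le h$, DM $3j-2$ has unit cost $1$ and is called \emph{cheap}. All other DMs have unit cost $\rho$. Set $v_{3j-1}=1/h$ for $j\le h$, let the other weights be zero, and put $\eps=H-\Psi(o)-S/h$.

Since $\Psi(o)+S/h\le\frac1h\sum_{j=1}^ht_j\le H/2$, we have $\eps\ge H/2$. Multiplying the opinions and $\eps$ by $\eps_0/\eps$ therefore gives an instance on $\io$ with threshold $\eps_0$. We work with the unscaled data and prove that the optimal cost is at most $(1+\alpha)S$ if and only if a suitable set $J$ exists.

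Given $J$, move DM $3j-2$ to $t_j$ for each $j\in J$. This costs $(1+\alpha)S$. It raises the value of rank $3j-1$ by $a_j$ for each $j\in J$, and leaves the other weighted ranks unchanged. The new OWA value is $H-\eps\le\eps$, and all opinions lie in $[0,H]$, so the new vector is feasible.

Conversely, let $x$ be feasible with $\xi(x)\le(1+\alpha)S$. Say that DM $i$ \emph{crosses} $t$ if $o_i\le t<x_i$. Let $q(t)$ be the number of DMs that cross $t$, and let $C(t)\ge q(t)$ be the sum of their unit costs. Let $G(t)$ be the number of weighted ranks $r$ with $o_{(r)}\le t<x_{(r)}$. These three functions vanish for $t<0$.

Put $d=(H-x_{(n)})_+$. Upward moves cost $\int C$ in total, and each of the last $2h$ DMs pays at least $d$ for moving down. Thus $\xi(x)\ge\int C+2hd$. The constraint $x_{(n)}-\Psi(x)\le\eps$ gives
\[
\int G\ge h(\Psi(x)-\Psi(o))\ge S-hd .
\]
With $e=C-(1+\alpha)G$, we obtain
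\begin{equation}\label{E:three}
0\ge\xi(x)-(1+\alpha)S\ge\int e+(1-\alpha)hd+(1+\alpha)\Bigl(\int G+hd-S\Bigr),
\end{equation}
and the last two terms are nonnegative. It remains to study $\int e$.

Let $N(t)=|\{i:o_i\le t\}|$. At least $N(t)-q(t)$ coordinates of $x$ are at most $t$, so every rank $r$ counted by $G(t)$ satisfies $N(t)-q(t)<r\le N(t)$. Write $X_j=[t_{j-1},o_{3j-1})$ and $Y_j=[o_{3j-1},t_j)$. These intervals have lengths $\alpha a_j$ and $a_j$. Where $G=0$, we have $e\ge q\ge0$. Where $G\ge1$, we use the fact that the weighted ranks are $2,5,\dots,3h-1$:
\begin{itemize}
\item On $X_j$ we have $N=3j-2$, so $q\ge3G$ and $e\ge(2-\alpha)G>1$.
\item On $[t_h,\infty)$ we have $N\ge3h$, so $q\ge3G-1$ and $e>0$.
\item On $Y_j$ we have $N=3j-1$, so $q\ge3G-2$. If $G\ge2$, this gives $e>0$. If $G=1$ and $C\ne1$, then $C\ge\min\{2,\rho\}$, and again $e>0$. If $G=C=1$, then $e=-\alpha$; we call such points \emph{exceptional}.
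\end{itemize}

Let $J$ be the set of indices $j$ for which $Y_j$ contains an exceptional point. For $j\in J$, some cheap DM crosses a point of $Y_j$. Its initial opinion is at most $t_{j-1}$, so it crosses all of $X_j$. Hence $e\ge1$ on $X_j$, and
\[
\int_{X_j\cup Y_j}e\ge\alpha a_j-\alpha a_j=0 .
\]
Equality requires $G=0$ almost everywhere on $X_j$ and $G=1$ almost everywhere on $Y_j$. Outside $\bigcup_{j\in J}(X_j\cup Y_j)$ we have $e\ge0$, with strict inequality wherever $G\ge1$.

Consequently $\int e\ge0$, and equality forces $\int G=\sum_{j\in J}a_j$. All three terms on the right of \eqref{E:three} must therefore vanish. This gives $d=0$ and $S=\int G=\sum_{j\in J}a_j$.
\end{proof}

The model G-OWA-MCC of \citet{gz2025} has symmetric costs and imposes, besides $x\in\cR_\delta\cap\cR_\eps^\Psi$, the constraints
\[
\sum_iw_i|x_i-\Psi(x)|\le\gamma_1,\qquad\sum_{i<j}\frac{w_i+w_j}{n-1}|x_i-x_j|\le\gamma_2,
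\]
where $w$ is a weighting vector. The next result explains why \eqref{E:M} does not include this model.

\begin{theorem}\label{T:general}
It is NP-hard to decide whether the optimal cost of G-OWA-MCC with nonnegative unit costs is zero, even when $w_1=\dots=w_n=1/n$. Hence no polynomial algorithm approximates this model within any factor, unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Put $M=1+h\max_ja_j$, $U=\{0\}\cup\{M^j,M^j+a_j:1\le j\le h\}$ and $T=S+\sum_{j=1}^hM^j$. Adding $h$ elements of $U$ produces no carries in base $M$. Hence $T$ is a sum of $h$ elements of $U$, with repetitions allowed, if and only if the \textsc{Subset Sum} instance has a solution.

Let $0=s_0<\dots<s_{4h}$ list the elements of $U$, at the even indices, and the midpoints of consecutive elements, at the odd indices. Let $F(y)$ be the length of $(-\infty,y]\cap\bigcup_{i\text{ odd}}[s_i,s_{i+1}]$. Then
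\begin{equation}\label{E:F}
2F(y)\le|y|,\quad\text{with equality if and only if }y\in U.
\end{equation}

Put $\Sigma=h\sum_{i\text{ odd}}s_i$ and $H=s_{4h}+2\Sigma+T$. We use the opinion scale $[-H,H]$, which an affine map carries to $\io$. There are $h$ \emph{free} DMs, with unit cost $0$ and initial opinion $0$. The other DMs have unit cost $1$: there are $h$ of them at each $s_i$, one at $-H$ and one at $H$. Give weight $\nu=1/(4h^2)$ to each of the $2h^2$ ranks $1+(i+1)h+k$, where $i$ is odd and $1\le k\le h$. The remaining weight is divided as $v_1=\frac14+\lambda$ and $v_n=\frac14-\lambda$, where $\lambda=\nu(2\Sigma+T)/(4H)\le\frac14$. Set $\eps=H$ and $n\gamma_1=T+\sum_i|o_i|$. Finally, set $\delta=\gamma_2=2H$, so that these two constraints always hold.

A vector $x$ of cost zero is determined by the opinions $y_1\le\dots\le y_h$ of the free DMs. Its value of rank $1+(i+1)h+k$ is the point of $[s_i,s_{i+1}]$ nearest to $y_k$. Therefore
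\[
\Psi(x)=\nu\Bigl(\Sigma+\sum_kF(y_k)\Bigr)-2\lambda H=\frac\nu2\Bigl(\sum_k2F(y_k)-T\Bigr).
\]
Since $\kappa^\Psi(x)=H+|\Psi(x)|$, the constraint with threshold $\eps$ says that $\sum_k2F(y_k)=T$. Given this, the constraint with threshold $\gamma_1$ says that $\sum_k|y_k|\le T$. By \eqref{E:F}, both hold exactly when all the $y_k$ lie in $U$ and add up to $T$.
\end{proof}

\section{A comparative example}\label{S:example}

The procedure \textsc{ApOWAMCC} always returns an optimal solution of some MCMC model. The following family shows that no method of this kind, however it selects the threshold, can have the guarantee of Theorem~\ref{T:main} or of Theorem~\ref{T:add}.

\begin{example}
Let $0<\eps\le\frac12$ and $0<\tau<\frac13$. Let $n=3k$ with $k$ odd, and let $\Psi$ be the median. The DMs form three groups of size $k$, with opinions $0$, $0$ and $2\eps$. The unit costs are equal within each group, and their group totals are $\tau$, $(1-\tau)/2$ and $(1-\tau)/2$.
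\end{example}

The initial vector is infeasible, while moving the first group to $\eps$ gives a feasible one. Hence $0<\xi^*\le\tau\eps$. The lower bound in \eqref{E:old} is zero, because $\kappa(o)=2\eps$.

Now let $x$ be optimal for an MCMC model. All costs are positive, so each $x_i$ is the point of $[x_{(1)},x_{(n)}]$ nearest to $o_i$. The first two groups therefore share one value, which is the median. If $x\in\cR_\eps^\Psi$, the distance between the second and third groups has been reduced by at least $\eps$, and so $\xi(x)\ge(1-\tau)\eps/2$. Consequently,
\[
\frac{\xi(x)}{\xi^*}\ge\frac{1-\tau}{2\tau},\qquad \xi(x)-\xi^*\ge\frac{(1-3\tau)\eps}{2}.
\]
The ratio is unbounded as $\tau\to0$, already for $n=3$, and the absolute error does not tend to zero as $n$ grows. For $\eps=0.2$ and $\tau=0.01$, every such method pays at least $0.099$, whereas Algorithm~\ref{A:main} with $\eta=0.1$ pays at most $0.0022$.

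\section{Conclusions}\label{S:concl}

We have described the OWA-MCC region exactly, as a union of slices of mutual consensus cubes. This description and the recursive structure of orderly lifts replace the cost interval \eqref{E:old} by one of any prescribed relative width, computable in polynomial time for all costs and weights. The complexity of the model is thereby settled: it is NP-hard with any two distinct unit costs, it is solvable in pseudo-polynomial time, and it has a fully polynomial-time approximation scheme.

These are worst-case results. The exponents in our running times are large, and we report no experiments, so we do not claim to match the practical speed of \textsc{ApOWAMCC}. Lowering the exponents, and finding additive guarantees for G-OWA-MCC, are natural next questions.

\begin{thebibliography}{99}
\bibitem[Baptiste(2006)]{baptiste2006}
Baptiste, P., 2006. Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. Proceedings of SODA 2006, 364--367.

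\bibitem[Baptiste et~al.(2012)]{baptiste2012}
Baptiste, P., Chrobak, M., D\"urr, C., 2012. Polynomial-time algorithms for minimum energy scheduling. ACM Transactions on Algorithms 8(3). arXiv:0908.3505.

\bibitem[Ben-Arieh and Easton(2007)]{benarieh2007}
Ben-Arieh, D., Easton, T., 2007. Multi-criteria group consensus under linear cost opinion elasticity. Decision Support Systems 43, 713--721.

\bibitem[Garc\'ia-Zamora et~al.(2025a)]{gz2025a}
Garc\'ia-Zamora, D., Dutta, B., Labella, \'A., Mart\'inez, L., 2025a. OWA operators in large-scale group decision-making: an analysis based on comprehensive minimum cost consensus. Informatica 36, 557--588.

\bibitem[Garc\'ia-Zamora et~al.(2025b)]{gz2025}
Garc\'ia-Zamora, D., Dutta, B., Mart\'inez, L., 2025b. Mutual consensus and its application in minimum cost consensus models. arXiv:2511.01614.

\bibitem[Garey and Johnson(1979)]{garey1979}
Garey, M.R., Johnson, D.S., 1979. Computers and Intractability. W.H. Freeman.

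\bibitem[Ibarra and Kim(1975)]{ibarra1975}
Ibarra, O.H., Kim, C.E., 1975. Fast approximation algorithms for the knapsack and sum of subset problems. Journal of the ACM 22, 463--468.

\bibitem[Lorenz and Raz(2001)]{lorenz2001}
Lorenz, D.H., Raz, D., 2001. A simple efficient approximation scheme for the restricted shortest path problem. Operations Research Letters 28, 213--219.

\bibitem[Nguyen et~al.(2018)]{nguyen2018}
Nguyen, K.T., Nguyen-Thu, H., Hung, N.T., 2018. On the complexity of inverse convex ordered 1-median problem on the plane and on tree networks. Mathematical Methods of Operations Research. doi:10.1007/s00186-018-0632-6.

\bibitem[Yager(1988)]{yager1988}
Yager, R.R., 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man, and Cybernetics 18, 183--190.

\bibitem[Zhang et~al.(2011)]{zhang2011}
Zhang, G., Dong, Y., Xu, Y., Li, H., 2011. Minimum-cost consensus models under aggregation operators. IEEE Transactions on Systems, Man, and Cybernetics, Part A 41, 1253--1261.

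\bibitem[Zhang et~al.(2013)]{zhang2013}
Zhang, B., Dong, Y., Xu, Y., 2013. Maximum expert consensus models with linear cost function and aggregation operators. Computers \& Industrial Engineering 66, 147--157.
\end{thebibliography}
\end{document}
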